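\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Dist}{\mathrm{Dist}}
\DeclareMathOperator{\sech}{sech}

\title{Sharp Thresholds for Worst-Case Opinion Manipulation\\ in Multiplex Networks with Undirected Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that averages the influence matrices of several networks changes who is central, and thereby who can manipulate the consensus. Ebrahimi and Franceschetti showed that merging dilutes manipulation when the layers have identical centralities, and that shifts in centrality can reverse this effect. We determine how large the reversal can be. Consider $N$ agents with unit misreporting costs and opinions in $[0,1]$, on any number of undirected weighted layers, each with second eigenvalue at most $\lambda<1$ and ratio of largest to smallest degree at most $\kappa$. Each layer alone has distortion $O(1/N)$. We prove that the worst-case distortion after merging is $N^{-2r^*+o(1)}$ for an explicit exponent $r^*(\lambda,\kappa)$, and that there are two thresholds $\kappa_1(\lambda)<\kappa_2(\lambda)$. Below $\kappa_1$, the rate $1/N$ survives every merger. Between the thresholds, the exponent decreases continuously to zero. Above $\kappa_2$, there are multiplexes with a fixed number of equally weighted layers in which one agent holds a constant share of all influence and shifts the consensus by a constant. The same exponent governs the variance of the truthful consensus, so $\kappa_2$ is also the threshold beyond which merging can destroy the wisdom of crowds. The upper bound is a dimension-free estimate for the stationary distribution of a mixture of reversible Markov chains. It rests on a weighted inequality of Stroock--Varopoulos type with an optimal range of parameters. For directed layers we give a sufficient condition for the rate $1/N$, which has the correct order as the spectral gap tends to zero.
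\end{abstract}

\section{Introduction}\label{sec:intro}

In DeGroot's model of opinion formation~\cite{degroot}, a network converges to an average of its members' opinions, weighted by their centralities. Golub and Jackson~\cite{golub} showed that a large network aggregates independent signals correctly exactly when its largest centrality vanishes. Small centralities also protect against manipulation, since an agent with little weight gains little from a costly lie.

Opinions, however, are often collected over several networks at once. Ebrahimi and Franceschetti~\cite{ef} model a platform that merges $L$ layers with attention weights $\alpha$, and agents who report strategically on each layer. Their central question is whether merging makes the consensus harder or easier to manipulate. If the layers share a stationary distribution, dividing attention among them \emph{dilutes} manipulation. If they do not, merging also moves centrality between agents, an effect they call \emph{re-centralization}. They exhibit it on four agents and give a derivative test and an algebraic description for a given instance. These tools do not bound its size as the population grows.

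The common stationary distribution is a demanding assumption: for undirected layers, it asks that every agent have the same relative degree on every layer. One would like to know what happens when degrees agree only up to a constant factor. Can networks that are each well connected and nearly egalitarian merge into one that is dominated by a single agent? If so, how much disagreement in degrees is safe? We answer both questions in the worst case, with exact thresholds, for undirected weighted layers.

\subsubsection*{Paper overview and contributions}
We describe a multiplex by a bound $\lambda$ on the second eigenvalue of each layer and a bound $\kappa$ on the ratio of its degrees. Our main result (Theorem~\ref{thm:main}) gives the exponent of the worst-case distortion for every $\lambda\in(0,1)$ and $\kappa>1$, with unit costs, bounded opinions and any number of layers. The rate is $1/N$ for $\kappa$ below
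\[
\kappa_1=\frac{1+\sqrt{1-\lambda^2}}{1-\sqrt{1-\lambda^2}} .
\]
It is a smaller power of $1/N$ between $\kappa_1$ and a second explicit threshold $\kappa_2$. Above $\kappa_2$, the worst-case distortion does not vanish.

The theorem has two halves. The first (Theorem~\ref{thm:upper}) bounds the merged centrality in $L^p$, independently of the population, the number of layers and the attention weights. It allows arbitrarily unequal centralities, provided that the layers agree on them up to the factor $\kappa$. Below $\kappa_1$ it recovers the dilution effect of~\cite{ef}, up to a constant, without a common stationary distribution. The second half (Theorem~\ref{thm:lower}) is a construction that matches the exponent, with a number of layers that does not grow with $N$. It remains effective when agents must make the same report on all layers. Two layers already attain $\kappa_1$, and attain $\log\kappa_2$ to leading order as $\lambda\to1$ (Proposition~\ref{prop:two}). For directed layers, we obtain a sufficient condition for the rate $1/N$ (Proposition~\ref{prop:directed}).

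\subsubsection*{A key takeaway}
Differences in degree can act as a ratchet. On one layer they cannot accumulate, because centrality is proportional to degree. When agents change roles between layers, small gains in centrality can compound along a long chain of groups, and good connectivity does not always disperse them. The margin of safety is of the order of the \emph{square root} of the spectral gap. With $\lambda=0.99$, for instance, a degree ratio of $1.3$ is always safe, whereas a ratio of $1.8$ allows one agent to capture a constant share of influence in the merger of two layers.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:phase} states the main theorem, whose two halves are the subject of Sections~\ref{sec:safe} and~\ref{sec:unsafe}. Section~\ref{sec:numerics} gives numerical values, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

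\section{Related Work}\label{sec:related}

We draw on three bodies of work: (i) opinion dynamics on multiplex networks, (ii) the robustness of the wisdom of crowds, and (iii) random walks in changing environments.

\emph{Opinion dynamics on multiplex networks.} The game, its equilibrium and the notions of dilution and re-centralization are due to~\cite{ef}. That paper builds on Shiu and Naghizadeh~\cite{shiu}, who identify the alignment of degrees across layers as a determinant of convergence speed. For layers used in alternation, they bound the convergence rate by a product of eigenvalues and degree ratios. The two papers merge layers differently. In~\cite{shiu}, edge weights are added before rows are normalized, so the merged graph is undirected and its consensus lies between those of the layers. In~\cite{ef}, the normalized matrices are averaged, so every agent divides attention in the same proportions. We study the latter rule, under which the merged chain is generally not reversible.

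\emph{Robustness of the wisdom of crowds.} Following~\cite{golub}, Fagnani and Delvenne~\cite{fd} and Como and Fagnani~\cite{como} studied the stability of centralities under localized changes to a network, and Bullo, Fagnani and Franci~\cite{bullo} studied wisdom in finite time. A merger changes every row of the influence matrix by a constant amount and may change its support. The classical perturbation bounds of Schweitzer~\cite{schweitzer} and O'Cinneide~\cite{ocinneide} do not control individual centralities uniformly in $N$ in this regime.

\emph{Random walks in changing environments.} That combining unbiased dynamics can create a drift is Parrondo's paradox~\cite{parrondo}, and our construction uses this idea. Avin, Kouck\'y and Lotker~\cite{avin} showed that changing degrees can make hitting times exponential. Saloff-Coste and Z\'u\~niga~\cite{sz} ask when a time-inhomogeneous chain stays comparable to a fixed measure. The closest example we know is that of Sauerwald and Zanetti~\cite[Proposition~5.4]{sauerwald}: a time-varying sequence of bounded-degree expanders on which a transition probability reaches $N^{-1+c}$ for some $c>0$. Olesker-Taylor, Sauerwald and Sylvester~\cite{olesker} prove a dichotomy for the spectral gap of a single expander with locally perturbed edge weights, with a gap between the two regimes. We instead consider a fixed mixture of chains, and our upper and lower bounds meet.

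Testing a stationarity equation against a power of the density is a standard technique. When all layers share a stationary distribution, the relevant estimate is the Stroock--Varopoulos inequality (see~\cite[Section~2]{mos}). The loss of integrability as $\kappa$ grows is analogous to Meyers' theorem for elliptic equations~\cite{meyers}. To our knowledge, the weighted inequality of Proposition~\ref{prop:weighted}, and the thresholds and exponent that follow from it, are new.

\section{Model}\label{sec:model}

\subsection{Merged averaging and strategic reports}

We recall the model of~\cite{ef}. There are $N$ agents and $L$ layers with primitive row-stochastic matrices $W^{(1)},\dots,W^{(L)}$. For a probability vector $\alpha$ of attention weights, let $\pi$ be the stationary distribution of
\[
C(\alpha)=\sum_l\alpha_lW^{(l)} .
\]
Agent $i$ has opinion $\theta_i$ and submits a report $x_i^{(l)}$ on each layer. Averaging starts from $\sum_l\alpha_lW^{(l)}x^{(l)}$, proceeds with $C(\alpha)$, and converges to
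\[
y=\sum_{i,l}\omega_{i,l}\,x_i^{(l)},\qquad \omega_{i,l}=\alpha_l\big(\pi^\top W^{(l)}\big)_i .
\]
The leverages $\omega_{i,l}$ are nonnegative and $\sum_l\omega_{i,l}=\pi_i$. Truthful reports therefore give $\bar\theta=\pi^\top\theta$.

Agent $i$ minimizes $\frac12(y-\theta_i)^2+\frac12\sum_lc_{i,l}(x_i^{(l)}-\theta_i)^2$, where $c_{i,l}>0$. The first-order conditions read $x_i^{(l)}=\theta_i+(\omega_{i,l}/c_{i,l})(\theta_i-y)$. Substituting them into $y$ shows that the equilibrium consensus $y^*$ is unique, and that its \emph{distortion} is~\cite[Theorems~4.1 and~4.2]{ef}
\begin{equation}\label{eq:dist}
\Dist=|y^*-\bar\theta|=\frac{\big|\sum_iK_i(\theta_i-\bar\theta)\big|}{1+K},\qquad K_i=\sum_l\frac{\omega_{i,l}^2}{c_{i,l}},\quad K=\sum_iK_i .
\end{equation}
If reports are \emph{linked}, meaning that each agent must say the same thing on all layers, then \eqref{eq:dist} holds with $K_i=\pi_i^2/\sum_lc_{i,l}$.

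\subsection{Layers with comparable centralities}

A layer is \emph{undirected} if $W_{ij}=Q_{ij}/\sum_kQ_{ik}$ for a symmetric nonnegative matrix $Q$, with loops allowed. Equivalently, $W$ is reversible. Its stationary distribution is then proportional to the weighted degrees, and its eigenvalues are real. Write $\mu^{(l)}$ for the stationary distribution of layer $l$, and $\lambda_2(W^{(l)})$ for its second largest eigenvalue.

\begin{definition}\label{def:class}
Let $\lambda\in(0,1)$ and $\kappa>1$, and let $\mu$ be a positive probability vector. A \emph{$(\lambda,\kappa)$-multiplex with reference $\mu$} is a family of undirected layers such that, for every $l$,
\begin{equation}\label{eq:class}
\lambda_2(W^{(l)})\le\lambda,\qquad \max_i\frac{\mu_i^{(l)}}{\mu_i}\le\kappa\,\min_i\frac{\mu_i^{(l)}}{\mu_i}.
\end{equation}
\end{definition}

The limiting case $\kappa=1$ is that of a common stationary distribution. When $\mu$ is uniform, the second condition says that the degrees within each layer differ by a factor of at most $\kappa$.

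Let $\mathcal D_N(\lambda,\kappa)$ be the supremum of $\Dist$ over all $(\lambda,\kappa)$-multiplexes on $N$ agents with uniform reference, all $L$, all $\alpha$ and all $\theta\in[0,1]^N$, with unit costs. Let $\mathcal V_N(\lambda,\kappa)$ be the corresponding supremum of $\sum_i\pi_i^2$. This sum is the variance of the truthful consensus when opinions are independent with unit variance. For a single layer in this class, both the distortion and the variance are at most $\kappa/N$.

\section{The phase diagram}\label{sec:phase}

The answer is expressed through two functions. For $r\in(0,\frac12]$, put
\begin{equation}\label{eq:PhiPsi}
\Phi(r,\xi,\kappa)=\frac{1-e^{-r\xi}}{r}\big(\kappa e^{-(1-r)\xi}-1\big),\qquad
\Psi(r,z)=\frac{\cosh z-\cosh((1-2r)z)}{r\cosh z}.
\end{equation}
At $r=0$ we use the limits $\Phi=\xi(\kappa e^{-\xi}-1)$ and $\Psi=2z\tanh z$. Define
\begin{equation}\label{eq:GH}
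G(r,\kappa)=\max_{\xi\ge0}\Phi(r,\xi,\kappa),\qquad
H(r,\lambda)=\frac{1-\lambda^2}{\lambda}\ \inf_{z>0:\ \sech z<\lambda}\ \frac{\Psi(r,z)}{\lambda-\sech z}.
\end{equation}
Informally, $G$ measures how fast differences in degree can concentrate centrality, and $H$ measures how fast connectivity must disperse it.

\begin{lemma}[The two thresholds]\label{lem:GH}
The functions $G$ and $H$ are positive, finite and continuous for $r\in[0,\frac12]$, $\kappa>1$ and $\lambda\in(0,1)$. The function $G$ is strictly increasing in $r$, and increases strictly from $0$ to $\infty$ with $\kappa$. The function $H$ is nonincreasing in $r$. The solutions $\kappa_1$ of $G(\frac12,\kappa)=H(\frac12,\lambda)$ and $\kappa_2$ of $G(0,\kappa)=H(0,\lambda)$ satisfy $\kappa_1<\kappa_2$, and
\begin{equation}\label{eq:thresholds}
\kappa_1=\frac{1+\sqrt{1-\lambda^2}}{1-\sqrt{1-\lambda^2}},\qquad
\kappa_2=t\,e^{1-1/t},\quad\text{where $t>1$ solves }\ \frac{(t-1)^2}{t}=H(0,\lambda).
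\end{equation}
As $\lambda\to1$, we have $\log\kappa_1\sim\sqrt{8(1-\lambda)}$ and $\log\kappa_2\sim2\sqrt{8(1-\lambda)}$.
\end{lemma}

Set $r^*=\frac12$ if $\kappa\le\kappa_1$, and $r^*=0$ if $\kappa\ge\kappa_2$. Otherwise, let $r^*\in(0,\frac12)$ be the unique root of
\begin{equation}\label{eq:root}
G(r,\kappa)=H(r,\lambda).
\end{equation}

\begin{theorem}[Phase diagram]\label{thm:main}
Fix $\lambda\in(0,1)$ and $\kappa>1$. As $N\to\infty$,
\[
\mathcal D_N(\lambda,\kappa)=N^{-2r^*+o(1)}\qquad\text{and}\qquad \mathcal V_N(\lambda,\kappa)=N^{-2r^*+o(1)} .
\]
Moreover:
\begin{enumerate}[label=(\alph*)]
\item \emph{Dilution.} If $\kappa<\kappa_1$, both quantities are $\Theta(1/N)$.
\item \emph{Concentration.} As $\kappa$ goes from $\kappa_1$ to $\kappa_2$, the exponent $2r^*$ decreases continuously and strictly from $1$ to $0$.
\item \emph{Capture.} If $\kappa>\kappa_2$, both quantities are $\Theta(1)$.
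\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} In the worst case, a merged population of $N$ agents behaves like an egalitarian population of about $N^{2r^*}$ agents, both in resisting manipulation and in averaging noise. In the first phase, merging costs at most a constant factor. In the second, the crowd is still wise, but its effective size can be far smaller than that of any of its layers. In the third, adding agents need not help at all.

\section{When merging is safe}\label{sec:safe}

Throughout, $r\in(0,\frac12]$ determines the exponents
\[
p=\frac1{1-r}\in(1,2],\qquad q=p-1=\frac r{1-r}.
\]
For a probability vector $\nu$, write $\langle f,h\rangle_\nu=\sum_i\nu_if_ih_i$ and $\|f\|_{p,\nu}=(\sum_i\nu_i|f_i|^p)^{1/p}$. Products, quotients and powers of vectors are taken entrywise. The main step concerns a single layer.

\begin{proposition}[Weighted inequality]\label{prop:weighted}
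Suppose $r\in(0,\frac12]$ and $G(r,\kappa)<H(r,\lambda)$. There are $a_1,a_2>0$, depending only on $(r,\lambda,\kappa)$, with the following property. If $W$ is reversible with respect to $\nu$ and $\lambda_2(W)\le\lambda$, then for every $f>0$ with $\sum_i\nu_if_i=1$ and every $w\in[\kappa^{-q},1]^N$,
\begin{equation}\label{eq:weighted}
\big\langle (I-W)f,\;wf^q\big\rangle_\nu\ \ge\ a_1\|f\|_{p,\nu}^p-a_2 .
\end{equation}
\end{proposition}

\emph{Intuitive interpretation.} A layer smooths out concentration as measured against its own centralities. The weight $w$ accounts for measuring concentration against the common reference instead. The proposition says that the layer still reduces concentration whenever it is large, so that a single measure of concentration works for all layers at once.

\begin{theorem}[Dimension-free bound]\label{thm:upper}
Suppose $r\in(0,\frac12]$ and $G(r,\kappa)<H(r,\lambda)$. There is a constant $B=B(r,\lambda,\kappa)$ such that every $(\lambda,\kappa)$-multiplex with any reference $\mu$ satisfies, for all attention weights,
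\begin{equation}\label{eq:Lp}
\|\pi/\mu\|_{p,\mu}\le B .
\end{equation}
With $\eta=\max_i\mu_i$ and $c_{\min}=\min_{i,l}c_{i,l}$, it also satisfies $\pi(S)\le B\mu(S)^r$ for every coalition $S$, and
\begin{equation}\label{eq:consequences}
\sum_i\pi_i^2\le B^2\eta^{2r},\qquad
K\le\frac{B^2\eta^{2r}}{c_{\min}}\sum_l\alpha_l^2,\qquad
\Dist\le K\big(\max_i\theta_i-\min_i\theta_i\big).
\end{equation}
\end{theorem}

\emph{Intuitive interpretation.} For $\kappa<\kappa_2$, a coalition with negligible reference weight remains negligible in every merger. For $\kappa<\kappa_1$ we may take $r=\frac12$. With uniform reference and unit costs, $K$ then lies between $N^{-1}\sum_l\alpha_l^2$ (by Cauchy--Schwarz) and $B^2N^{-1}\sum_l\alpha_l^2$. Equal attention to $L$ layers thus reduces total manipulability by a factor of order $L$, as it does in~\cite[Theorem~6.1]{ef} for identical centralities.

A simpler argument gives a weaker guarantee without reversibility. Let $W^*$ denote the time reversal of $W$, that is, its adjoint with respect to its stationary distribution.

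\begin{proposition}[Directed layers]\label{prop:directed}
Consider primitive layers, possibly directed, that satisfy \eqref{eq:class} with $\lambda_2(\frac12(W+W^*))$ in place of $\lambda_2(W)$. If
\[
1-\lambda>2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,
\]
then the conclusions of Theorem~\ref{thm:upper} hold with $r=\frac12$.
\end{proposition}

\emph{Intuitive interpretation.} As $\lambda\to1$, this condition allows $\log\kappa$ up to about $\sqrt{2(1-\lambda)}$, which is half of $\log\kappa_1$. Allowing directed layers therefore does not change the square-root scale of the safe region.

\section{When merging is unsafe}\label{sec:unsafe}

\begin{theorem}[Matching construction]\label{thm:lower}
Suppose $r\in[0,\frac12]$ and $G(r,\kappa)>H(r,\lambda)$. There are an integer $L$ and a constant $c>0$, depending only on $(r,\lambda,\kappa)$, such that the following holds for all large $N$. Some $(\lambda,\kappa)$-multiplex with uniform reference, $N$ agents and $L$ layers has, under equal attention and unit costs, an agent $i$ for whom
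\[
\pi_i\ge cN^{-r}\qquad\text{and}\qquad \Dist\ge cN^{-2r},
\]
where agent $i$ holds opinion $1$ and all others hold opinion $0$. This is true both with and without linked reports.
\end{theorem}

\emph{Intuitive interpretation.} The agents are arranged in levels of geometrically increasing size. Each layer is shaped like a comb. High-degree agents form a spine along the levels, and low-degree agents are leaves attached to the spine at a smaller level. Within one layer, a random walk that enters a leaf returns to where it came from, so the walk drifts toward the large levels and the layer is well connected. But every agent is on the spine in some layers and a leaf in the others. In the merged network, the walk can land on the spine and leave as a leaf, and thus keep climbing toward the smallest levels.

Two remedies from~\cite{ef} do not prevent this. Equal attention is optimal when centralities coincide and costs are uniform across layers, yet it is the weighting used here. Linking identities limits what agents can say, but leaves their centralities unchanged.

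The number of layers in Theorem~\ref{thm:lower} may depend on the parameters. To state what two layers can do, define
\[
\kappa_3=\inf_{z>0:\ \sech z<\lambda}\ e^{2z\tanh z}\Big(1+\frac{1-\lambda^2}{\lambda(\lambda-\sech z)}\Big).
\]

\begin{proposition}[Two layers]\label{prop:two}
The conclusion of Theorem~\ref{thm:lower} holds with $L=2$ in the following cases: (a) for some $r<\frac12$, if $\kappa>\kappa_1$; (b) for $r=0$, if $\kappa>\kappa_3$. Moreover, $\kappa_3\ge\kappa_2$, and $\log\kappa_3\sim\log\kappa_2$ as $\lambda\to1$.
\end{proposition}

\emph{Intuitive interpretation.} The threshold for losing the rate $1/N$ is the same for two layers as for arbitrarily many. When the spectral gap is small, two layers also achieve capture at nearly the smallest possible degree ratio.

\section{Numerical illustration}\label{sec:numerics}

Table~\ref{tab:thresholds} evaluates the thresholds. These rounded values play no part in the proofs.

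\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Second eigenvalue $\lambda$ & $0.5$ & $0.8$ & $0.9$ & $0.99$\\
\midrule
$\kappa_1$ (end of the rate $1/N$) & $13.9$ & $4.00$ & $2.55$ & $1.33$\\
$\kappa_2$ (onset of capture) & $62.2$ & $11.1$ & $5.46$ & $1.74$\\
$\kappa_3$ (sufficient for capture with two layers) & $269$ & $18.2$ & $6.87$ & $1.77$\\
\bottomrule
\end{tabular}
\caption{Critical degree ratios for undirected layers.}
\label{tab:thresholds}
\end{table}

\begin{example}[A two-layer ratchet]
Let each level be four times as large as the previous one, and split it into two halves. One half is the spine on the first layer and the leaves on the second, and the other half has the opposite roles. Spine agents have degree $8$ and leaves have degree $1$. A spine agent gives weight $\frac1{10}$ to the previous level's spine, $\frac25$ to the next level's spine, and $\frac12$ to the next level's leaves. A leaf listens only to the previous level's spine. With the two ends completed as in Lemma~\ref{lem:comb}, this is a $(0.94,\,8.1)$-multiplex.

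Away from the ends, each level carries four times the centrality of the previous one on either layer alone. Under equal attention, the walk moves to the next level with probability $\frac9{20}$ and to the previous level with probability $\frac{11}{20}$. Each level now carries only $\frac9{11}$ of the centrality of the previous one, and a bounded number of agents hold a constant share of the total.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For undirected weighted layers, the spectral gap and the degree ratio determine the worst-case exponent of both manipulation and noise in a merged consensus. Both parameters can be measured layer by layer, without knowledge of opinions or of how the layers overlap. A platform below $\kappa_1$ can choose its attention weights freely. A platform above $\kappa_2$ cannot infer the safety of a merger from these two parameters. It must examine the merged network itself, or use a different rule, such as adding edge weights before normalizing as in~\cite{shiu}.

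Several questions remain. Our examples are dense weighted graphs with loops, and restricting to unweighted graphs of bounded degree may change the thresholds. We have not determined the exact exponent for a prescribed number of layers or for directed layers, nor the subpolynomial factors for $\kappa_1\le\kappa\le\kappa_2$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:GH}}

Since $\Phi\le0$ for $\xi\ge2\log\kappa$, the maximum defining $G$ is over a compact interval, and $G$ is continuous. It is positive for $\kappa>1$, and it increases strictly from $0$ to $\infty$ with $\kappa$. For $\xi>0$, the function
\[
r\Phi=\kappa e^{-\xi}(e^{r\xi}-1)+e^{-r\xi}-1
\]
is strictly convex in $r$ and vanishes at $r=0$. Hence $\Phi$, and therefore $G$, is strictly increasing in $r$. Similarly, $r\Psi$ is concave in $r$ and vanishes at $r=0$, so $\Psi$ and $H$ are nonincreasing in $r$.

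The formula
\[
\Psi(r,z)=\frac{1-e^{-2(1-r)z}}{1+e^{-2z}}\int_0^{2z}e^{-ru}\,du
\]
extends $\Psi$ to a continuous map from $[0,\frac12]\times(0,\infty]$ to $(0,\infty]$. The ratio $\Psi/(\lambda-\sech z)_+$ is then continuous with values in $(0,\infty]$. Locally in $\lambda$, it can be minimized over a fixed compact interval $[z_1,\infty]$ with $z_1>0$. So $H$ is continuous, positive and finite.

Direct calculation gives $G(\frac12,\kappa)=(\kappa-1)^2/(2\kappa)$ and $H(\frac12,\lambda)=2(\lambda^{-2}-1)$. They are equal when $\lambda=2\sqrt\kappa/(1+\kappa)$, which gives $\kappa_1$. Next, $G(0,\kappa)=\max_t(t-1)\log(\kappa/t)$. At the maximizer $t>1$ we have $\log(\kappa/t)=1-1/t$, and the value is $(t-1)^2/t$. This gives $\kappa_2$. The inequality $\kappa_1<\kappa_2$ follows from
\[
G(0,\kappa_1)<G(\tfrac12,\kappa_1)=H(\tfrac12,\lambda)\le H(0,\lambda).
\]

Finally, $2z\sinh z/(\cosh z-1)$ is at least $4$ and tends to $4$ as $z\to0$. So the infimum in the definition of $H(0,\lambda)$ tends to $4$ as $\lambda\to1$, and $H(0,\lambda)\sim8(1-\lambda)$. The asymptotics now follow from \eqref{eq:thresholds}. \qed

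\subsection{Proof of Proposition~\ref{prop:weighted}}

We reduce the proposition to an inequality on a single edge.

\begin{lemma}[Edge inequality]\label{lem:edge}
Let $r\in(0,\frac12]$, $\Lambda\in(0,1)$ and $\kappa>1$ satisfy $G(r,\kappa)=H(r,\Lambda)$. There is a function $\gamma:\{\kappa^{-q},1\}\to(0,\infty)$ such that, for all $f_1,f_2>0$ and $w_1,w_2\in\{\kappa^{-q},1\}$,
\begin{equation}\label{eq:edge}
(f_1-f_2)(w_1f_1^q-w_2f_2^q)\ \ge\ v_1^2+v_2^2-\frac2\Lambda v_1v_2,\qquad v_k=\gamma(w_k)f_k^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $b=1-2r\in[0,1)$, so that $2/p=1+b$ and $2q/p=1-b$. Define
\[
\Gamma=rG(r,\kappa),\qquad \sigma=\inf_{z:\ \cosh z>1/\Lambda}\ \frac{\cosh z-\cosh bz}{\cosh z-1/\Lambda}.
\]
The hypothesis says that
\begin{equation}\label{eq:critical}
\Gamma=\sigma(\Lambda^{-2}-1).
\end{equation}
Letting $z\to\infty$ gives $\sigma\le1$. Since $\cosh bz-1\le b^2(\cosh z-1)$, we also have $\sigma\ge1-b^2=4r(1-r)\ge q$.

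The substitution $t=\kappa e^{-(1-r)\xi}$ gives $\Gamma=\max_{0<t\le\kappa}(t-1)(1-(t/\kappa)^q)$. Fix a maximizer $t\in(1,\kappa)$ and let $A=(t/\kappa)^q$. The value and the first-order condition are
\begin{equation}\label{eq:foc}
\Gamma=(t-1)(1-A),\qquad pAt=t+qA .
\end{equation}
We choose
\[
\gamma(1)=\sqrt\sigma,\qquad \gamma(\kappa^{-q})=\sqrt\sigma\,\Lambda^{-1}t^{-p/2}.
\]

\emph{Case $w_1=w_2=1$.} Write $f_1/f_2=e^{2x/p}$ and divide \eqref{eq:edge} by $2(f_1f_2)^{p/2}$. It becomes
\begin{equation}\label{eq:HH}
\cosh x-\cosh bx\ \ge\ \sigma(\cosh x-1/\Lambda).
\end{equation}
If the right side is positive, this is the definition of $\sigma$. Otherwise it holds because the left side is nonnegative.

\emph{Case $w_1=w_2=\kappa^{-q}$.} As $(f_1-f_2)(f_1^q-f_2^q)\ge0$, this follows from the first case once we show $\gamma(\kappa^{-q})^2\le\kappa^{-q}\sigma$, that is, $\Lambda^{-2}\le At$. By \eqref{eq:foc}, $A=t/(pt-q)$ and $\Gamma=q(t-1)^2/(pt-q)$. Therefore
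\[
At-1=\frac{(t-1)(t-q)}{pt-q}\ \ge\ \frac\Gamma q\ \ge\ \frac\Gamma\sigma=\Lambda^{-2}-1 .
\]

\emph{Case $w_1=\kappa^{-q}$, $w_2=1$.} By symmetry, this is the last case. By homogeneity, take $f_2=1$ and $f_1=te^{2x/p}$. Using \eqref{eq:critical}, the two sides of \eqref{eq:edge} are
\[
\big(te^{(1+b)x}-1\big)\big(Ae^{(1-b)x}-1\big)\qquad\text{and}\qquad(\Gamma+\sigma)(e^x-1)^2-\Gamma .
\]
Their difference, divided by $e^x$, is
\[
F(x)=(1-\sigma)e^{-x}-Ae^{-bx}+2(\Gamma+\sigma)-te^{bx}+(At-\Gamma-\sigma)e^x .
\]
We must show that $F\ge0$. Introduce
\begin{gather*}
X=2\cosh x-2,\qquad Y=2\cosh bx-2,\qquad \psi=Y-(1-\sigma)X,\\
\rho=b(e^x-1)-(e^{bx}-1),\qquad \bar\rho=b(e^x-1)+(e^{-bx}-1).
\end{gather*}
Convexity of the exponential gives $\rho\ge0$, and $\bar\rho=\rho+Y\ge0$. We claim that
\begin{equation}\label{eq:identity}
F=(t-1)\rho+(1-A)\bar\rho-\psi .
\end{equation}
The coefficients of $e^{-x}$, $e^{-bx}$ and $e^{bx}$ agree by inspection. Those of $e^x$ agree because \eqref{eq:foc} gives
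\[
At-\Gamma-1=2At-t-A=b(t-A).
\]
The constant terms then agree because both sides vanish at $x=0$.

By \eqref{eq:foc}, \eqref{eq:identity} and the arithmetic--geometric mean inequality, $F\ge2\sqrt{\Gamma\rho\bar\rho}-\psi$. It therefore suffices to prove
\begin{equation}\label{eq:discriminant}
\psi^2\le4\Gamma\rho\bar\rho\qquad\text{whenever }\psi>0 .
\end{equation}
If $b=0$ or $x=0$, then $\psi\le0$. So assume $0<b<1$ and $x\ne0$. Note that \eqref{eq:HH} gives, for every $x$,
\begin{equation}\label{eq:psimax}
\psi\le2\sigma(\Lambda^{-1}-1)\le\sigma(\Lambda^{-2}-1)=\Gamma .
\end{equation}

Regard $Y$ as a function of $X>0$. Subtracting the standard representation $\tau^b=C_b\int_0^\infty u^{b-1}\tau/(u+\tau)\,du$, where $C_b>0$, at $\tau=e^x$ and $\tau=e^{-x}$ gives
\[
\frac{dY}{dX}=\frac{b\sinh bx}{\sinh x}=bC_b\int_0^\infty\frac{u^b\,du}{(1+u)^2+uX}.
\]
This is convex in $X$, with negative derivative. The same is then true of $R(X)=Y/X=\int_0^1Y'(uX)\,du$.

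Fix $X$ with $\psi=\psi(X)>0$, and put $\delta=-R'(X)>0$. For any $X_1>0$, inequality \eqref{eq:psimax} at $X_1$ and the tangent line to $R$ at $X$ give
\[
\Gamma\ \ge\ X_1\big(R(X_1)-(1-\sigma)\big)\ \ge\ X_1\Big(\frac\psi X-\delta(X_1-X)\Big)\ \ge\ X_1\Big(\frac\psi X-\delta X_1\Big).
\]
Taking $X_1=\psi/(2X\delta)$ yields $\psi^2\le4\Gamma X^2\delta$. Finally,
\begin{align*}
X^2\delta&=Y-X\frac{dY}{dX}=Y-2b\sinh(bx)\tanh(x/2),\\
\rho\bar\rho&=Y-2b(e^x-1)\sinh(bx)+b^2(e^x-1)^2 .
\end{align*}
Use $e^x-1-\tanh(x/2)=e^x\tanh(x/2)$ and $(e^x-1)^2=2e^x\tanh(x/2)\sinh x$ to obtain
\[
\rho\bar\rho-X^2\delta=2b\,e^x\tanh(x/2)\,\big(b\sinh x-\sinh bx\big).
\]
This is nonnegative, since the last two factors both have the sign of $x$. This proves \eqref{eq:discriminant}.
\end{proof}

We now prove the proposition. By Lemma~\ref{lem:GH}, we can choose $\Lambda\in(\lambda,1)$ with $G(r,\kappa)<H(r,\Lambda)$, and then increase $\kappa$ until equality holds. Increasing $\kappa$ only enlarges the set of allowed weights. The left side of \eqref{eq:weighted} is linear in $w$ and the right side does not involve $w$, so we may assume $w\in\{\kappa^{-q},1\}^N$.

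Put $v_i=\gamma(w_i)f_i^{p/2}$. Reversibility and Lemma~\ref{lem:edge} give
\[
\langle(I-W)f,wf^q\rangle_\nu=\frac12\sum_{i,j}\nu_iW_{ij}(f_i-f_j)(w_if_i^q-w_jf_j^q)\ \ge\ \|v\|_{2,\nu}^2-\frac1\Lambda\langle v,Wv\rangle_\nu .
\]
The eigenvalue bound gives $\langle v,Wv\rangle_\nu\le\lambda\|v\|_{2,\nu}^2+(1-\lambda)(\sum_i\nu_iv_i)^2$. Since $p\le2$, Jensen's inequality gives $\sum_i\nu_iv_i\le\max\gamma$. Thus \eqref{eq:weighted} holds with
\[
a_1=(1-\lambda/\Lambda)(\min\gamma)^2,\qquad a_2=(1-\lambda)(\max\gamma)^2/\Lambda .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\varphi=\pi/\mu$. For a fixed layer, write $W=W^{(l)}$, $\nu=\mu^{(l)}$, $m=\nu/\mu$ and $f=\pi/\nu$, so that $\varphi=mf$. Because $m$ has $\mu$-mean one, \eqref{eq:class} gives $m\in[\kappa^{-1},\kappa]^N$.

Put $\bar m=\max_im_i$ and $w=(m/\bar m)^q\in[\kappa^{-q},1]^N$. We have
\[
\bar m^q\|f\|_{p,\nu}^p=\sum_i\mu_i(\bar m/m_i)^q\varphi_i^p\ge\|\varphi\|_{p,\mu}^p .
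\]
Proposition~\ref{prop:weighted} therefore gives
\[
\pi^\top(I-W)\varphi^q=\bar m^q\big\langle(I-W)f,wf^q\big\rangle_\nu\ \ge\ a_1\|\varphi\|_{p,\mu}^p-a_2\kappa^q .
\]
Multiply by $\alpha_l$ and sum over layers. The left side becomes $\pi^\top(I-C(\alpha))\varphi^q=0$. Hence $\|\varphi\|_{p,\mu}^p\le a_2\kappa^q/a_1$, which proves \eqref{eq:Lp}.

The probability vector $\pi^\top W$ has density $W^*f$ with respect to $\nu$, and $W^*$ is a contraction in $\|\cdot\|_{p,\nu}$. Changing the measure twice gives
\[
\big\|(\pi^\top W)/\mu\big\|_{p,\mu}^p\le\kappa^q\|f\|_{p,\nu}^p\le\kappa^{2q}\|\varphi\|_{p,\mu}^p .
\]
Choose $B$ to bound the norm of the density of $\pi$ and of every $\pi^\top W^{(l)}$. If $u$ is any of these probability vectors, H\"older's inequality gives $u(S)\le B\mu(S)^r$. Since $p\le2$,
\[
\sum_iu_i^2\le\Big(\sum_iu_i^p\Big)^{2/p}\le(\eta^qB^p)^{2/p}=B^2\eta^{2r}.
\]
The bounds on $K$ and $\Dist$ now follow from \eqref{eq:dist} and the definition of $\omega_{i,l}$. \qed

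\subsection{Proof of Proposition~\ref{prop:directed}}

Keep the notation of the previous proof, with $p=2$. Let $\epsilon=(\kappa-1)/(\kappa+1)$, and write $m=m_0(1+\epsilon h)$, where $m_0=\frac12(\max m+\min m)$ and $|h_i|\le1$.

Put $\mathcal E=\langle f,(I-W)f\rangle_\nu$. The eigenvalue bound gives $\mathcal E\ge(1-\lambda)(\|f\|_{2,\nu}^2-1)$. As $W^*$ is a contraction,
\[
\|(I-W^*)f\|_{2,\nu}^2=2\mathcal E-\|f\|_{2,\nu}^2+\|W^*f\|_{2,\nu}^2\le2\mathcal E .
\]
Consequently,
\begin{align*}
\pi^\top(I-W)\varphi=\langle(I-W^*)f,mf\rangle_\nu
&\ge m_0\big(\mathcal E-\epsilon\sqrt{2\mathcal E}\,\|f\|_{2,\nu}\big)
\ge m_0\big(\tfrac12\mathcal E-\epsilon^2\|f\|_{2,\nu}^2\big)\\
&\ge\frac{1-\lambda-2\epsilon^2}{2\kappa^2}\,\|\varphi\|_{2,\mu}^2-\frac\kappa2 .
\end{align*}
Summing over layers bounds $\|\varphi\|_{2,\mu}$. The rest of the previous proof does not use reversibility. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

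We first give the construction under explicit conditions on its parameters.

\begin{lemma}[Comb layers]\label{lem:comb}
Let $r\in[0,\frac12]$, $s\in(0,1)$, $\xi,z>0$, $1<\kappa_0<\kappa$, and let $0<J<L$ be integers. Suppose that
\begin{align}
(1-s)\sech z+s/\lambda&<\lambda,\label{eq:C1}\\
s\,\Phi(r,\xi,\kappa_0)&>(1-s)\Psi(r,z),\label{eq:C2}\\
(L-J)e^\xi&=Js\kappa_0 .\label{eq:C3}
\end{align}
Then the conclusion of Theorem~\ref{thm:lower} holds with this $r$ and this $L$.
\end{lemma}

\begin{proof}
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on $N$. Perturb $z$ slightly so that $z/\xi$ is rational, which preserves the three conditions. Then $e^{2z}=g^a$ and $e^\xi=g^d$ for some $g>1$ and positive integers $a,d$. Put $\chi=e^z/(2\cosh z)$.

\emph{Agents.} Fix a large integer $n_0$, and let
\[
n_k=\lceil n_0g^k\rceil,\qquad U_k=\kappa_0Jn_0g^k .
\]
Let $n$ be the largest integer with $\sum_{k=0}^n(Ln_k+U_k)\le N$. For $0\le k\le n$, level $k$ consists of $L$ cells of $n_k$ agents each, indexed by $\mathbb Z/L\mathbb Z$. The remaining agents form the bulk $\mathcal B$, which we also call level $n+1$. By the choice of $n$,
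\begin{equation}\label{eq:bulk}
|\mathcal B|\ge\sum_{k=0}^nU_k,\qquad g^n\le|\mathcal B|\le N\lesssim g^n .
\end{equation}
On layer $l$, cells $l+1,\dots,l+J$ of level $k$ form the spine block $S_k$, and its other cells form the leaf block $F_k$. Each agent outside the bulk is on the spine in exactly $J$ layers.

\emph{Edges.} Placing weight $u$ between two blocks $P$ and $P'$, possibly equal, means adding $u/(|P||P'|)$ to the weight of every pair of their agents. A block with index greater than $n$ is understood to be $\mathcal B$. Fix a large integer $D\ge\max(a,d)$, and take $N$ so large that $n>2D$. On each layer, place:
\begin{enumerate}[label=(\roman*)]
\item weight $(1-s)\chi U_k$ between $S_k$ and $S_{k+a}$, for $0\le k\le n$;
\item weight $sU_k$ between $S_k$ and $F_{k+d}$, for $0\le k\le n$;
\item weight $(1-s)(1-\chi)U_k$ between $S_k$ and itself, for $0\le k<a$;
\item weight $(L-J)n_0g^k$ between $F_k$ and $S_D$, for $0\le k<d$;
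\item enough weight between $\mathcal B$ and itself to give each bulk agent degree $1$.
\end{enumerate}
The weight in (v) is positive by \eqref{eq:bulk}. Each leaf block is adjacent to exactly one spine block, which we call its parent. Let $\epsilon_D$ be the total weight in (iv) divided by $U_D$. It does not depend on $n_0$ or $N$, and it tends to $0$ as $D\to\infty$.

\emph{Degrees.} We have $\chi U_{k-a}=(1-\chi)U_k$. So $S_k$ has total degree $U_k$, except that $S_D$ has total degree $(1+\epsilon_D)U_D$. By \eqref{eq:C3}, $F_k$ has total degree $(L-J)n_0g^k$. Thus every agent's degree lies between $(1+1/n_0)^{-1}$ and $\kappa_0(1+\epsilon_D)$. For large $n_0$ and $D$, the degree ratio is at most $\kappa$.

\emph{Spectrum.} The entries of a layer's matrix are constant on pairs of blocks, so its nonzero eigenvalues are those of the reversible chain on blocks. Let $M$ be the matrix of that chain with the row and column of $\mathcal B$ deleted. By Cauchy interlacing, the chain's second eigenvalue is at most the spectral radius of $M$.

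Define $h(S_k)=g^{-k/2}$, and let $h(F_k)$ be $1/\lambda$ times the value at its parent. On leaf blocks, $Mh=\lambda h$. On spine blocks,
\[
\frac{Mh}{h}\le(1-s)\big(\chi e^{-z}+(1-\chi)e^z\big)+\frac{s+\epsilon_D}\lambda=(1-s)\sech z+\frac{s+\epsilon_D}\lambda .
\]
The loops in (iii) and the deleted edges to the bulk only reduce the left side. By \eqref{eq:C1}, the right side is at most $\lambda$ for large $D$. Since $h>0$, the spectral radius of $M$ is at most $\lambda$. Each layer therefore has $\lambda_2\le\lambda$. It is connected and has loops, so it is primitive. We have constructed a $(\lambda,\kappa)$-multiplex with uniform reference, and we now fix $n_0$ and $D$.

\emph{The merged walk.} Let $C=L^{-1}\sum_lW^{(l)}$. This matrix is invariant under permutations within cells or within the bulk, and under the simultaneous cyclic shift of the cells of all levels. Hence $\pi$ is constant on each level.

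Put $\zeta=J/L$. From any agent of level $k$, where $D<k\le n$, the merged walk moves to level $\min(k+j,n+1)$. Here $j$ takes the values $a,\,-a,\,d,\,-d$ with respective probabilities
\[
\zeta(1-s)\chi,\qquad\zeta(1-s)(1-\chi),\qquad\zeta s,\qquad1-\zeta .
\]
Define $\phi(k)=(g^{-rk}-1)/r$ if $r>0$, and $\phi(k)=-k\log g$ if $r=0$. This function is decreasing, and $\phi(k+j)-\phi(k)=g^{-rk}\phi(j)$. By \eqref{eq:C3}, $1-\zeta=\zeta s\kappa_0e^{-\xi}$. Substituting, and using \eqref{eq:C2}, gives
\[
\mathbb E\,\phi(j)=\zeta\big[s\Phi(r,\xi,\kappa_0)-(1-s)\Psi(r,z)\big]>0 .
\]

View $\phi$ as a function of an agent's level. Truncating a move at $n+1$ can only increase $\phi$. So on levels $D<k\le n$,
\[
C\phi-\phi\ge g^{-rk}\,\mathbb E\,\phi(j)\gtrsim N^{-r}.
\]
From the bulk, the walk moves to a level of smaller index with probability at least $(1-s)\chi U_n/|\mathcal B|\gtrsim1$. Such a move raises $\phi$ by at least $\phi(n)-\phi(n+1)\gtrsim N^{-r}$. So $C\phi-\phi\gtrsim N^{-r}$ on the bulk as well.

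Let $T$ be the union of levels $0,\dots,D$. Its size does not depend on $N$. From $T$, the walk reaches only levels up to $2D$, so $|C\phi-\phi|\lesssim1$ on $T$. The identity $\pi^\top(C\phi-\phi)=0$ now gives $\pi(T)\gtrsim N^{-r}(1-\pi(T))$. Hence
\begin{equation}\label{eq:pimax}
\bar\pi:=\max_i\pi_i\gtrsim N^{-r}.
\end{equation}

\emph{Distortion.} Call an agent \emph{light} if their centrality is at most $\bar\pi/(2L)$. We first show that the light agents have total centrality $\gtrsim1$. Bulk agents have centrality at most $1/|\mathcal B|\lesssim1/N$, so by \eqref{eq:pimax} they are light for large $N$. Let $k\le n$ be the largest index of a level that is not light. Level sizes grow geometrically, so the agents who are not light have total centrality $\lesssim\bar\pi n_k$. Level $k$ has total centrality at least $\bar\pi n_k/2$, and from it the walk moves to a level of larger index with probability $\gtrsim1$. By stationarity, the light agents have total centrality $\gtrsim\bar\pi n_k$. The claim follows because the two totals add up to one.

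With unit costs, $\pi_j^2/L\le K_j\le\pi_j^2$ for every agent $j$, whether or not reports are linked. In particular, $K\le1$. Choose $i$ to maximize $K_i/\pi_i$. Then
\[
\pi_i\ge K_i/\pi_i\ge\bar\pi/L,
\]
whereas $K_j/\pi_j\le\bar\pi/(2L)$ for light $j$. Let $\theta$ be the indicator of agent $i$. By \eqref{eq:dist},
\[
(1+K)\,\Dist=|K_i-K\pi_i|=\pi_i\sum_j\pi_j\Big(\frac{K_i}{\pi_i}-\frac{K_j}{\pi_j}\Big)\ \ge\ \frac{\bar\pi^2}{2L^2}\sum_{j\text{ light}}\pi_j\ \gtrsim\ N^{-2r}.\qedhere
\]
\end{proof}

To prove the theorem, suppose $G(r,\kappa)>H(r,\lambda)$. By \eqref{eq:GH} and continuity, there are $\xi,z>0$ and $\kappa_0\in(1,\kappa)$ with $\Phi(r,\xi,\kappa_0)>0$ and
\[
\frac{\Psi(r,z)}{\Phi(r,\xi,\kappa_0)}<\frac{\lambda(\lambda-\sech z)}{1-\lambda^2}.
\]
Conditions \eqref{eq:C1} and \eqref{eq:C2} say exactly that $s/(1-s)$ lies strictly between these two numbers. Choose such an $s$ for which $s\kappa_0e^{-\xi}$ is rational, and write this rational number as $(L-J)/J$. Lemma~\ref{lem:comb} applies. \qed

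\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:GH}, $G-H$ is continuous and strictly increasing in both $r$ and $\kappa$. This shows that $r^*$ is well defined and proves (b).

For $0<r<r^*$ we have $G<H$, and Theorem~\ref{thm:upper} with $\eta=1/N$ gives $\mathcal D_N,\mathcal V_N=O(N^{-2r})$. If $\kappa<\kappa_1$, the same holds with $r=\frac12$. In all cases, $\mathcal D_N,\mathcal V_N\le1$.

For $r^*<r\le\frac12$ we have $G>H$, and Theorem~\ref{thm:lower} gives $\mathcal D_N,\mathcal V_N=\Omega(N^{-2r})$. If $\kappa>\kappa_2$, the same holds with $r=0$.

It remains to prove a lower bound of order $1/N$ when $r^*=\frac12$. The bound $\mathcal V_N\ge1/N$ is immediate. For $\mathcal D_N$, take the single layer $W=\mathbf 1\nu^\top$, where $\nu$ is proportional to $\kappa$ on a set $S$ of $\lfloor N/2\rfloor$ agents and to $1$ elsewhere. This layer is undirected and has $\lambda_2=0$. For $\theta=\mathbf 1_S$, the numerator in \eqref{eq:dist} equals $\nu(S)(1-\nu(S))(\max\nu-\min\nu)=\Omega(1/N)$, and $K\le1$. \qed

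\subsection{Proof of Proposition~\ref{prop:two}}

We apply Lemma~\ref{lem:comb} with $L=2$, $J=1$ and $\xi=\log(s\kappa_0)$, so that \eqref{eq:C3} holds.

(a) Choose $\kappa_0\in(\kappa_1,\kappa)$. Then $\lambda(\kappa_0^{1/2}+\kappa_0^{-1/2})>2$, so there is $s<\lambda^2$ with $\sqrt s\,(\kappa_0^{1/2}+\kappa_0^{-1/2})>2$. This implies $s\kappa_0>1$, so $\xi>0$. Since $s<\lambda^2$, condition \eqref{eq:C1} holds for large $z$. Moreover,
\[
s\,\Phi(\tfrac12,\xi,\kappa_0)=2\big(\sqrt s\,(\kappa_0^{1/2}+\kappa_0^{-1/2})-1-s\big)>2(1-s)>(1-s)\Psi(\tfrac12,z).
\]
By continuity, \eqref{eq:C2} also holds for some $r<\frac12$.

(b) Condition \eqref{eq:C1} holds when $\sech z<\lambda$ and
\[
\frac1s>1+\frac{1-\lambda^2}{\lambda(\lambda-\sech z)} .
\]
If $\kappa>\kappa_3$, we can therefore choose $z$, $s$ and $\kappa_0<\kappa$ that satisfy \eqref{eq:C1} and $\xi=\log(s\kappa_0)>2z\tanh z$. Then $s\Phi(0,\xi,\kappa_0)=(1-s)\xi>(1-s)\Psi(0,z)$, which is \eqref{eq:C2} with $r=0$.

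For $\kappa<\kappa_2$, the distortion tends to zero by Theorem~\ref{thm:main}, so (b) forces $\kappa_3\ge\kappa_2$. Taking $z=(2(1-\lambda))^{1/4}$ in the definition of $\kappa_3$ gives $\log\kappa_3\le(1+o(1))\,2\sqrt{8(1-\lambda)}$ as $\lambda\to1$. Together with Lemma~\ref{lem:GH}, this proves the last assertion. \qed

\end{document}
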